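# Necessary and sufficient conditions for exponential mean square stability of discrete-time systems with long markovian delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time systems whose delays are selected by a finite, irreducible and aperiodic Markov chain. Each delay stays within a fixed distance of either zero or a latency $h$. We characterize exponential mean square stability for all sufficiently large $h$, with overshoot and decay per latency interval independent of $h$. For globally Lipschitz systems whose undelayed part is incrementally exponentially mean square stable, this property is equivalent to the decay of a cascade of independent copies of the system. It is also equivalent to the existence of a Lyapunov functional built from two functions that do not depend on $h$. When such a system is linear, the growth of its second moment per latency interval converges to the spectral radius of an explicit operator. For a stable time-invariant linear plant with one delay, the supremum of this limit over all markovian jitters is the squared joint spectral radius of the frequency response. This yields an exact criterion for stability, in the above sense, under every jitter. We show that this last property is undecidable.

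## I. INTRODUCTION

This paper asks when a system with markovian delays remains mean square stable as its latency grows without bound.

Lyapunov characterizations of stability for delays constrained by a digraph are given in [2]. Impicciatore, Grifa, Pepe and D'Innocenzo [1] put transition probabilities on the digraph and obtained sufficient conditions for exponential mean square stability. For *given* delay values, exact conditions are now available. Nonlinear Markov jump systems are treated in [3], linear ones in [4], and continuous-time linear systems with switching delays in [5], [6]. A necessary and sufficient condition for independent transmission delays is given in [7]. Each of these tests has to be repeated when the latency changes.

For deterministic linear systems, the dependence on the delay is well understood. Delay-independent stability is decided by the spectral radius of the frequency response [8], and its strong form by a sequence of linear matrix inequalities [9]. The frequency response also determines the critical spectrum for large delay [10]. For random coefficients, long-delay scaling laws have been derived in the physics literature by means of approximations [11]. To our knowledge, no exact counterpart of [8]–[10] is available for markovian delays, even for linear systems. The difficulty is that the delayed state is correlated with the chain and that switching couples different frequencies.

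We provide this counterpart for irreducible aperiodic chains and one large latency.

- Theorem 1 concerns globally Lipschitz systems with incrementally stable undelayed part. It shows that the conditions of [1], for a functional whose ingredients are independent of the latency, are necessary and sufficient for stability that is uniform over all large latencies.
- Theorem 2 computes the limiting growth rate when such a system is linear. It therefore proves instability as well as stability.
- Theorem 3 identifies the worst case over all markovian jitters for a stable linear plant with one delay. The spectral radius of the classical test is replaced by the joint spectral radius.

Several ideas are borrowed. Reading a long delay as a second time axis goes back at least to [12], and stacking successive delay intervals underlies [9]. Our converse construction uses the available storage of Willems [13]. The fact that time-varying perturbations move power between frequencies is familiar in robust control [14].

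Section II introduces the systems. Section III states the results, Section IV solves two examples, and Section V concludes. All proofs are in the Appendix.

### A. Notation and basic definitions

The symbol $|\cdot|$ denotes the Euclidean norm and the induced matrix norm. For a random vector or matrix, $\langle X\rangle=(\mathbb E|X|^2)^{1/2}$. For a sequence $u$, we write $u[j,k]=(u(j),\dots,u(k))$, and $\|u\|_2$, $\|u\|_\infty$ are the usual norms. We put $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\mathrm i$ is the imaginary unit. The letter $C$ denotes constants that may change from line to line and never depend on the latency.

The spectral radius is denoted by $\rho$. The joint spectral radius of a bounded set $\mathcal F$ of matrices is
$$\hat\rho(\mathcal F)=\lim_{N\to\infty}\ \sup_{M_1,\dots,M_N\in\mathcal F}|M_N\cdots M_1|^{1/N}.$$
EMSS abbreviates exponentially mean square stable.

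## II. DISCRETE-TIME SYSTEMS WITH LONG MARKOVIAN DELAYS

Throughout, $\eta$ is an irreducible and aperiodic Markov chain on a finite set $\mathcal S$, with transition matrix $P=[p_{ij}]$ and stationary law $\pi$. Thus, for some $\kappa\in(0,1)$,
$$|(P^t)_{ij}-\pi_j|\le C\kappa^t\pi_j,\qquad t\ge0. \tag{1}$$
The model of [1] is
$$x(k+1)=f\big(x(k),x(k-d_1(k)),\dots,x(k-d_r(k))\big), \tag{2}$$
where the mode $\eta(k)$ selects the delay vector. We suppose that, in each mode, each delay has the form $\tau$ or $h+\tau$, with $0\le\tau\le\bar\tau$. The function $f$, the chain and the offsets $\tau$ are fixed. The *latency* $h$ is a parameter.

It suffices to study the family
$$\Sigma_h:\qquad x(k+1)=g_{\eta(k)}\big(x(k),x(k-h)\big),\qquad x[-h,0]=\xi, \tag{3}$$
with $x(k)\in\mathbb R^n$. Indeed, for (2) put
$$z(k)=\big(x[k-\bar\tau,k],\ x[k-h-\bar\tau,k-h-1]\big). \tag{4}$$
Then $z(k+1)$ is a function of $\eta(k)$, $z(k)$ and $x(k-h)$, and $x(k-h)$ is the first block of $z(k-h+\bar\tau)$. So $z$ obeys a system (3) with latency $h-\bar\tau$. The initial data that affect its solution are exactly the values $x[-h-\bar\tau,0]$. The stability properties below are therefore the same for both descriptions.

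We write $x(k,\xi)$ for the solution of (3) and $x_k=x[k-h,k]$ for its history. For a functional $V$ of the history and the mode, set, as in [1],
$$\mathcal LV(\phi,i)=\mathbb E\big[V(x_1,\eta(1))\mid x_0=\phi,\ \eta(0)=i\big]-V(\phi,i).$$

**Definition 1.** The system $\Sigma_h$ is *EMSS* if there are $M\ge1$ and $\zeta\in(0,1)$ such that
$$\mathbb E|x(k,\xi)|^2\le M\zeta^{k/h}\|\xi\|_\infty^2 \tag{5}$$
for all $k\ge0$, all $\xi$ and all initial modes. The family $(\Sigma_h)$ is *uniformly EMSS* if the same $M$ and $\zeta$ serve for all sufficiently large $h$.

Opening the loop at the delay gives
$$x(k+1)=g_{\eta(k)}(x(k),u(k)). \tag{6}$$

**Assumption 1.** The maps $g_i$ are globally Lipschitz, and $g_i(0,0)=0$. There are $c_0\ge1$ and $a\in(0,1)$ with the following property. For every initial mode and every input such that $u(k)$ is a function of $\eta[0,k]$, any two solutions of (6) with deterministic initial states satisfy
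$$\langle x(k)-x'(k)\rangle\le c_0a^k|x(0)-x'(0)|.$$

For linear maps $g_i(x,u)=A_ix+B_iu$, this says that $x(k+1)=A_{\eta(k)}x(k)$ is exponentially mean square stable.

**Definition 2.** Let $\eta^1,\eta^2,\dots$ be independent stationary copies of the chain, indexed by $\mathbb Z$. For a finitely supported deterministic sequence $u^0=u$, define the *cascade*
$$u^N(k+1)=g_{\eta^N(k)}\big(u^N(k),u^{N-1}(k)\big),\qquad N\ge1,$$
with $u^N(k)=0$ for $k$ sufficiently negative. Its gains and its *rate* are
$$\gamma_N=\sup_{u\ne0}\frac{\mathbb E\|u^N\|_2^2}{\|u\|_2^2},\qquad \Lambda=\lim_{N\to\infty}\gamma_N^{1/N}.$$

Under Assumption 1 the gains are finite (Lemma 1). By causality, they also bound the response to square summable inputs whose support is bounded below. Independence then gives $\gamma_{N+N'}\le\gamma_N\gamma_{N'}$, so the limit exists and equals $\inf_N\gamma_N^{1/N}$. The latency does not appear in Definition 2.

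**Example 1.** Take the saturated system of [1, Example 1] with unit gain, and replace its delay $2$ by $h$:
$$x(k+1)=\mathrm{sat}(x(k))-\mathrm{sat}(x(k-d(k))),\qquad P=\begin{bmatrix}p&1-p\\1-q&q\end{bmatrix}. \tag{7}$$
Here $\mathrm{sat}$ is the projection onto $[-1,1]$ and $p,q\in(0,1)$. The delay is $0$ in mode 1 and $h$ in mode 2. Thus $g_1=0$ and $g_2(x,u)=\mathrm{sat}(x)-\mathrm{sat}(u)$. Assumption 1 holds with $a=\sqrt q$.

## III. MAIN RESULTS

**Theorem 1.** Under Assumption 1, the following are equivalent.

(a) The family $(\Sigma_h)$ is uniformly EMSS.

(b) $\Lambda<1$.

(c) There are integers $\ell\ge m\ge0$, a number $\alpha>0$ and nonnegative functions $U,W$, all independent of $h$, with the following properties. The functions $U,W$ are bounded by a constant times the squared norm of their vector arguments. For every $h>\ell+m$, the functional
$$V_h(\phi,i)=U\big(\phi[-m,0],\phi[-h,\ell-1-h],i\big)+\sum_{j=\ell-h}^{-1}W(\phi[j-m,j]) \tag{8}$$
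satisfies $\mathcal LV_h(\phi,i)\le-\alpha|\phi(0)|^2$ for all $\phi$ and $i$.

If the $g_i$ are linear, $U(\cdot,\cdot,i)$ and $W$ can be taken to be quadratic forms.

*Proof.* See Appendix B.

**Remark 1.** Since $V_h\ge-\mathcal LV_h\ge\alpha|\phi(0)|^2$, the functional (8) meets the hypotheses of [1, Theorem 1]. The sum in (8) telescopes, so $\mathcal LV_h$ is a fixed function of $\phi[-m,0]$, $\phi[-h,\ell-h]$ and $i$. A single check therefore covers all $h>\ell+m$. For linear systems and given $(m,\ell)$, this check is a linear matrix inequality.

Now let $g_i(x,u)=A_ix+B_iu$. The second moment of $\Sigma_h$ grows at the rate
$$\sigma_h=\lim_{k\to\infty}\Big(\sup_{\eta(0),\ \|\xi\|_2\le1}\mathbb E\|x_k\|_2^2\Big)^{1/k},$$
and $\Sigma_h$ is EMSS if and only if $\sigma_h<1$ [4]. For the stationary chain and $j\ge1$, put
$$\Gamma(k,j)=A_{\eta(k-1)}\cdots A_{\eta(k-j+1)}B_{\eta(k-j)}.$$
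Assumption 1 gives $\langle\Gamma(k,j)\rangle\le Ca^j$. Hence
$$(\mathcal TR)(t)=\sum_{j,l\ge1}\mathbb E\big[\Gamma(t,j)\,R(t-j+l)\,\Gamma(0,l)^T\big] \tag{9}$$
defines a bounded operator on $\ell^\infty(\mathbb Z;\mathbb C^{n\times n})$. It maps the covariance of a stationary input of (6), independent of the chain, to the covariance of the output.

**Theorem 2.** Let the $g_i$ be linear.

(i) The family $(\Sigma_h)$ is uniformly EMSS if and only if Assumption 1 holds and $\rho(\mathcal T)<1$.

(ii) Under Assumption 1,
$$\lim_{h\to\infty}\sigma_h^{\,h}=\rho(\mathcal T)=\Lambda .$$
In particular, if $\rho(\mathcal T)>1$, then $\Sigma_h$ fails to be EMSS for every sufficiently large $h$.

*Proof.* See Appendix C.

Finally, consider
$$x(k+1)=Ax(k)+Bx(k-h-\tau_{\eta(k)}). \tag{10}$$
A *jitter* is a finite irreducible aperiodic chain together with pairwise distinct integers $\tau_i\ge0$. Modes and delays are thus in bijection, as in [1]. When $\rho(A)<1$, put
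$$G(\omega)=(e^{\mathrm i\omega}I-A)^{-1}B,\qquad \hat\rho_G=\hat\rho\big(\{G(\omega):\omega\in\mathbb T\}\big).$$

**Theorem 3.**

(i) If $\rho(A)<1$, then
$$\sup_{\text{jitters}}\ \lim_{h\to\infty}\sigma_h^{\,h}=\hat\rho_G^{\,2}.$$
The supremum is unchanged if all $p_{ij}$ are required to be positive.

(ii) The family (10) is uniformly EMSS for every jitter if and only if
$$\rho(A)<1,\qquad \max_{\omega\in\mathbb T}\rho(G(\omega))<1,\qquad \hat\rho_G\le1. \tag{11}$$
The constants in (5), and the latency from which they apply, may depend on the jitter.

(iii) No algorithm decides, given rational matrices $A$ and $B$, whether the property in (ii) holds.

*Proof.* See Appendix D.

**Remark 2.** The first two conditions in (11) are the classical ones for a constant delay. If $B$ has rank one, then $\hat\rho_G=\max_\omega\rho(G(\omega))$, and the third condition follows from the second. For higher rank it does not. A jitter can move a signal to a new frequency on each passage through the loop, so that responses at different frequencies are multiplied together.

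## IV. EXAMPLES

### A. The saturated system

We determine all pairs $(p,q)$ for which (7) is uniformly EMSS.

Since $|g_2(x,u)|\le|x|+|u|$, the gains $\gamma_N$ are at most those of the linear system with $A_1=B_1=0$ and $A_2=B_2=1$. On a finite horizon, small inputs do not saturate. So the gains are at least those of the same linear system with $B_2=-1$. The sign of $B_2$ does not affect the gains. Hence $\Lambda=\rho(\mathcal T)$, where $\Gamma(k,j)$ is the indicator that $\eta=2$ on $[k-j,k-1]$.

Put
$$\pi_2=\frac{1-p}{2-p-q},\qquad \mu=\frac{\pi_2}{1-q},\qquad \nu_t=\pi_2^2+\pi_2(1-\pi_2)(p+q-1)^t .$$
The operator $\mathcal T$ commutes with the reflection $t\mapsto-t$. For an even sequence $R$ and $t\ge0$, let $y(t)=\sum_{l\ge0}q^lR(t+l)$, so that $R(t)=y(t)-qy(t+1)$. Summing (9) at $t=0$, and separating the terms with $j=1$ for $t\ge1$, gives
$$(\mathcal TR)(0)=\mu\big(y(0)+qy(1)\big),\qquad (\mathcal TR)(t)=q(\mathcal TR)(t-1)+\nu_ty(t).$$
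For $\lambda>0$, it follows that $\mathcal TR=\lambda R$ if and only if $J_\lambda y=0$. Here $J_\lambda$ is the infinite symmetric tridiagonal matrix with off-diagonal entries $-q$ and diagonal entries
$$\frac{\lambda-\mu}{\lambda+\mu},\quad 1+q^2-\frac{\nu_1}{\lambda},\quad 1+q^2-\frac{\nu_2}{\lambda},\quad\dots$$

Write $J_\lambda\succ0$ if its spectrum on $\ell^2$ lies in $(0,\infty)$. The operator $J_\lambda$ increases continuously with $\lambda$ and satisfies $J_\lambda\succ0$ for large $\lambda$. Its essential spectrum begins at $(1-q)^2(1-\mu^2/\lambda)$. Therefore $J_\lambda\succ0$ exactly on a half-line $(\lambda_*,\infty)$ with $\lambda_*\ge\mu^2$. If $\lambda_*>\mu^2$, then $\lambda_*$ is the largest value at which $J_\lambda$ has a nontrivial kernel.

By Appendix C, $\Lambda\ge\Lambda_0=\mu^2$, and spectral values of $\mathcal T$ of larger modulus are isolated eigenvalues of finite multiplicity with summable eigenvectors. Moreover, $\mathcal T$ preserves nonnegative sequences. If $\Lambda>\mu^2$, the Krein–Rutman theorem therefore gives a nonnegative eigenvector for $\Lambda$, which we may symmetrize. Thus $\Lambda=\lambda_*$, and Theorem 1 gives
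$$\text{(7) is uniformly EMSS}\iff J_1\succ0 .$$

For independent delays, $p=1-q$, we have $J_1=I-qZ$. The matrix $Z$ has off-diagonal entries $1$ and diagonal $(2,0,0,\dots)$. It has the positive eigenvector $(2^{-t})_{t\ge0}$ with eigenvalue $5/2$, so its norm is $5/2$ by Schur's test. In this case the system is uniformly EMSS **if and only if $q<2/5$**. The condition $\mu<1$, obtained from the mean response alone, would allow every $q<1/2$.

### B. A loop that is stable for every constant delay

Consider a finite impulse response loop
$$y(k)=\sum_{j=1}^dH_jv(k-j),\qquad v(k)=y(k-h-\tau_{\eta(k)}), \tag{12}$$
and put $H(\omega)=\sum_jH_je^{-\mathrm ij\omega}$. With state $x(k)=v[k-d,k-1]$ and output $y=C_0x$, this is (10) with $A$ nilpotent and $B=B_0C_0$. If $F(\omega)=(e^{\mathrm i\omega}I-A)^{-1}B_0$, then $G=FC_0$ and $H=C_0F$. So $G$ and $H$ have the same pointwise spectral radii and the same joint spectral radius.

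For a real gain $\beta$, take
$$H(\omega)=\beta e^{-3\mathrm i\omega}\begin{bmatrix}e^{\mathrm i\omega}\\1\end{bmatrix}\begin{bmatrix}1&-e^{\mathrm i\omega}\end{bmatrix}.$$
Since $H(\omega)^2=0$, all solutions vanish in finite time for every constant delay and every $\beta$. On the other hand,
$$|H(\omega_N)\cdots H(\omega_1)|=2|\beta|^N\prod_{j<N}|e^{\mathrm i\omega_{j+1}}-e^{\mathrm i\omega_j}|,$$
so $\hat\rho_G=2|\beta|$. The loop is uniformly EMSS for every jitter if and only if $|\beta|\le1/2$. For $|\beta|>1/2$, one fixed jitter destabilizes it at all large latencies.

## V. CONCLUSIONS

Under Assumption 1, mean square stability that is uniform over large latencies is decided by the single number $\Lambda$. When it holds, it is certified by a functional of the form (8). For linear systems, $\Lambda$ is the limiting growth per latency interval. For (10), its supremum over jitters is a squared joint spectral radius.

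The results do not cover small latencies, or non-uniform stability when $\Lambda=1$. Systems with several unrelated long latencies also remain open.

## REFERENCES

[1] A. Impicciatore, M. T. Grifa, P. Pepe, A. D'Innocenzo, "Sufficient Lyapunov conditions for exponential mean square stability of discrete-time systems with markovian delays," arXiv:2104.12809, 2021.

[2] P. Pepe, "Discrete-time systems with constrained time delays and delay-dependent Lyapunov functions," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[3] A. Impicciatore, P. Pepe, A. D'Innocenzo, "Lyapunov characterizations of exponential mean square input-to-state stability for discrete-time Markovian switching nonlinear systems," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[4] O. L. V. Costa, M. D. Fragoso, R. P. Marques, *Discrete-Time Markov Jump Linear Systems*, Springer, 2005.

[5] M. Sadeghpour, D. Breda, G. Orosz, "Stability of linear continuous-time systems with stochastically switching delays," *IEEE Trans. Autom. Control*, vol. 64, 2019.

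[6] C. Briat, "Covariance systems on Hilbert spaces," arXiv:2612.42325.

[7] W. Su and coauthors, "Mean-square stability of linear systems over channels with random transmission delays," arXiv:2204.13083, 2022.

[8] J. Chen, H. A. Latchman, "Frequency sweeping tests for stability independent of delay," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[9] P.-A. Bliman, "Lyapunov equation for the stability of linear delay systems of retarded and neutral type," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[10] M. Lichtner, M. Wolfrum, S. Yanchuk, "The spectrum of delay differential equations with large delay," *SIAM J. Math. Anal.*, vol. 43, 2011.

[11] T. Jüngling, W. Kinzel, "Scaling of Lyapunov exponents in chaotic delay systems," arXiv:1210.3528, 2012.

[12] F. T. Arecchi, G. Giacomelli, A. Lapucci, R. Meucci, "Two-dimensional representation of a delayed dynamical system," *Phys. Rev. A*, vol. 45, 1992.

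[13] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[14] K. Poolla, A. Tikku, "Robust performance against time-varying structured perturbations," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[15] M. A. Berger, Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, 1992.

[16] R. Jungers, *The Joint Spectral Radius: Theory and Applications*, Springer, 2009.

[17] V. D. Blondel, J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Systems Control Lett.*, vol. 41, 2000.

## APPENDIX

### A. Preliminary results

Assumption 1 is in force here, and $b=\sqrt a$. A process is *adapted* if its value at time $k$ is a function of the chain up to time $k$ and of variables independent of the chain.

**Lemma 1.** There is $c\ge1$ such that adapted, square integrable solutions of (6) with adapted inputs satisfy, for $k\ge k_0$,
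$$\langle x(k)-x'(k)\rangle\le ca^{k-k_0}\langle x(k_0)-x'(k_0)\rangle+c\sum_{l=k_0}^{k-1}a^{k-l}\langle u(l)-u'(l)\rangle. \tag{13}$$
Consequently,
$$\sum_{k\ge0}\mathbb E|x(k)|^2\le C\Big(\mathbb E|x(0)|^2+\sum_{k\ge0}\mathbb E|u(k)|^2\Big), \tag{14}$$
and cascades with inputs $u$ and $v$ satisfy
$$\langle u^N(k)-v^N(k)\rangle\le C_N\sum_{j\ge0}b^j|u(k-j)-v(k-j)|. \tag{15}$$

*Proof.* Change the initial state first, and then the input values one at a time. Changing $u(l)$ changes $x(l+1)$ by at most $C|u(l)-u'(l)|$. Condition on the independent variables and on the chain up to time $l+1$, and apply Assumption 1 from that time on. Minkowski's inequality gives (13). Young's inequality gives (14), and iteration of (13) gives (15). ∎

The next lemma shows that an initial value at time $j$ mainly affects the times shortly after $j$ modulo $h$.

**Lemma 2.** There is $D\ge2$, independent of $h$, such that
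$$\langle x(k,\xi)-x(k,\xi')\rangle\le c\sum_{j=-h}^0w(k-j)\,|\xi(j)-\xi'(j)|,\qquad k\ge-h,$$
where $w(t)=D^{\lfloor t/h\rfloor}b^{\,t\bmod h}$ for $t\ge0$ and $w(t)=0$ for $t<0$.

*Proof.* Choose $D\ge2$ with $c\sum_{l\ge1}(a/b)^l\le D/2$. Since $w(t-1)\le w(t)/b$ and $w(t-h)\le w(t)/D$,
$$c\sum_{l\ge1}a^lw(t-h-l)\le\tfrac12w(t). \tag{16}$$
Let $e(k)$ denote the left side of the claim. The claim is clear for $k\le0$. For $k\ge1$, (13) gives
$$e(k)\le ca^ke(0)+c\sum_{l=1}^ka^le(k-h-l).$$
Insert the induction hypothesis. By (16), the resulting coefficient of $e(j)$ is at most $cw(k-j)$ for $j<0$. For $j=0$ there is the extra term $ca^k$. If $k\le h$, the sum in (16) vanishes at $t=k$, and $a^k\le w(k)$. If $k>h$, then $a^k\le w(k)/2$. In both cases the coefficient is at most $cw(k)$. ∎

**Lemma 3.** The family is uniformly EMSS if and only if, for all large $h$, all $\xi$ and all initial modes,
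$$\sum_{k\ge0}\mathbb E|x(k,\xi)|^2\le C\|\xi\|_2^2. \tag{17}$$
In that case there is $\zeta_1<1$, independent of $h$, such that
$$\sum_{k\ge Nh}\mathbb E|x(k,\xi)|^2\le C\zeta_1^N\|\xi\|_2^2,\qquad N\ge0. \tag{18}$$

*Proof.* We first derive (18) from (17) by Datko's argument. Put $S(k)=\sum_{l\ge k-h}\mathbb E|x(l)|^2$. The Markov property gives
$$S(k)\le(C+1)\,\mathbb E\|x_k\|_2^2=(C+1)\big(S(k)-S(k+h+1)\big).$$
So $S$ contracts by a fixed factor every $h+1$ steps, which proves (18).

Choose an integer $n_0$ with $Db^{n_0}\le1/2$, and put $n_N=(N+1)n_0$. For $Nh\le k<(N+1)h$, obtain $\xi^k$ from $\xi$ by setting to zero the entries $\xi(j)$ with $(k-j)\bmod h\ge n_N$. By Lemma 2,
$$\langle x(k,\xi)\rangle\le\langle x(k,\xi^k)\rangle+\sum_j e_{kj}|\xi(j)|, \tag{19}$$
where, for each $N$, the nonnegative matrix $[e_{kj}]$ has row and column sums at most $C2^{-N}$. Each $\xi^k$ retains at most $n_N+1$ entries. Each entry is retained for at most $n_N$ of these values of $k$.

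If the family is uniformly EMSS, then (19) and Schur's test give
$$\sum_{k=Nh}^{(N+1)h-1}\mathbb E|x(k,\xi)|^2\le\big(2Mn_N\zeta^N+C4^{-N}\big)\|\xi\|_2^2.$$
Summing over $N$ proves (17). Conversely, (18) applied to $\xi^k$, together with (19), gives
$$\mathbb E|x(k,\xi)|^2\le C\big((n_N+1)\zeta_1^N+4^{-N}\big)\|\xi\|_\infty^2.$$
This implies (5) with constants independent of $h$. ∎

### B. Proof of Theorem 1

**(c) implies (a).** Summing the decrease inequality gives
$$\alpha\sum_{k\ge0}\mathbb E|x(k)|^2\le V_h(\xi,\eta(0))\le C\|\xi\|_2^2.$$
Now apply Lemma 3.

**(a) implies (b).** Let $u$ be supported in $[1,T]$. For $h>T$, take $\xi(t-h)=u(t)$ for $0\le t\le h$, and start the chain from $\pi$. Fix $N$.

For $0\le s\le N$, the block $x[sh,sh+T]$ solves (6) with the preceding block as input and with modes $\eta[sh,sh+T]$. By Lemma 2, $\langle x(sh)\rangle=O(b^{h-T})$. Since the $g_i$ are Lipschitz, replacing these initial states by zero changes the blocks by $o(1)$ in mean square as $h\to\infty$. By (1), the joint law of the mode blocks tends to that of independent stationary blocks. Hence, by (18),
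$$\sum_{t=0}^T\mathbb E|u^{N+1}(t)|^2=\lim_{h\to\infty}\sum_{t=0}^T\mathbb E|x(Nh+t)|^2\le C\zeta_1^N\|u\|_2^2 .$$
Letting $T\to\infty$ gives $\gamma_{N+1}\le C\zeta_1^N$, so $\Lambda<1$.

**(b) implies (c).**

*Step 1: local energies.* Fix $N$ with $\gamma_N\le1/4$, and let $m\ge1$. For $v\in(\mathbb R^n)^{m+1}$, feed the cascade with the input equal to $v$ on $[-m,0]$ and to zero elsewhere. Put
$$W_s(v)=\mathbb E|u^s(0)|^2,\qquad \bar W=W_0+\dots+W_{N-1}.$$
In particular, $W_0(v)=|v(0)|^2$. By (15),
$$\big|\bar W(v)^{1/2}-\bar W(v')^{1/2}\big|\le C\sum_{j=0}^mb^j|v(-j)-v'(-j)|. \tag{20}$$
For finitely supported $u$, (15) and Young's inequality give
$$\sum_k\bar W(u[k-m,k])\le C\|u\|_2^2,\qquad \sum_kW_N(u[k-m,k])\le\big(\tfrac12+Cb^m\big)^2\|u\|_2^2. \tag{21}$$
These constants do not depend on $m$. We take $m$ large enough that the last factor is at most $1/2$.

*Step 2: inputs decided in advance.* Let $L\ge m$. Call an input *admissible* if

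- it is deterministic on $[0,L-1]$;
- $u(k)$ is a function of $\eta[0,k-L]$ for $k\ge L$;
- it vanishes for $k<0$ and after some deterministic time.

Let $x$ solve (6) for $k\ge0$, with $\eta(0)=i$ and deterministic data $\chi=(x[-m,0],u[0,L-1])$. Fix $\varepsilon\in(0,1)$ and $k\ge L$. Let $\tilde x$ solve (6) on $[k-m,k]$ with the same input and with $\tilde x(k-m)=0$. By (13) and (20),
$$\mathbb E\bar W(x[k-m,k])\le(1+\varepsilon)\mathbb E\bar W(\tilde x[k-m,k])+C\varepsilon^{-1}b^{2m}\,\mathbb E|x(k-m)|^2 .$$

Conditionally on $\eta[0,k-L]$, the block $u[k-m,k]$ is known. If $L-m$ is large, (1) shows that the conditional law of $\eta[k-m,k]$ is at most $1+\varepsilon$ times its stationary law. Under the stationary law, $\tilde x$ is the first stage of a cascade, so the mean of $W_s(\tilde x[k-m,k])$ is $W_{s+1}(u[k-m,k])$. Therefore
$$\mathbb E\bar W(\tilde x[k-m,k])\le(1+\varepsilon)\,\mathbb E\big[(\bar W-W_0+W_N)(u[k-m,k])\big].$$
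Summing over $k\ge L$ and using (14) and (21), we obtain
$$\begin{aligned}\sum_{k\ge L}\mathbb E\big[\bar W(x[k-m,k])-\bar W(u[k-m,k])\big]\le{}&\big(-\tfrac12+C\varepsilon+C\varepsilon^{-1}b^{2m}\big)\mathbb E\|u\|_2^2\\&+\big(1+C\varepsilon^{-1}b^{2m}\big)|\chi|^2,\end{aligned}$$
where $C$ does not depend on $\varepsilon$, $m$ or $L$. Fix $\varepsilon$, and then $m$, so that the first bracket on the right is at most $-1/4$. Then fix $L$ as required above.

The terms $\bar W(x[k-m,k])$ with $0\le k<L$ are bounded by a constant times $|\chi|^2$. Using (14) again, we find $\alpha>0$ and $C_1$ such that, for all admissible inputs,
$$\mathcal J(\chi,i,u):=\mathbb E\sum_{k\ge0}\Big[\bar W(x[k-m,k])+2\alpha|x(k)|^2-\bar W(u[k+L-m,k+L])\Big]\le C_1|\chi|^2 .$$

*Step 3: the functional.* Let $U_0(\chi,i)$ be the supremum of $\mathcal J$ over admissible inputs with data $\chi$. Thus $U_0\le C_1|\chi|^2$. Choose any value of $u(L)$, and continue with a nearly optimal input for each value of $\eta(1)$. This gives
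$$U_0(\chi,i)\ge\bar W(x[-m,0])+2\alpha|x(0)|^2-\bar W(u[L-m,L])+\sum_jp_{ij}U_0(\chi^+,j), \tag{22}$$
where $\chi^+=(x[1-m,1],u[1,L])$. Put $W=\bar W+\alpha W_0$ and
$$V_h(\phi,i)=U_0\big(\phi[-m,0],\phi[-h,L-1-h],i\big)+\sum_{j=L-h}^{-1}W(\phi[j-m,j]).$$
Apply (22) with $u(t)=\phi(t-h)$ for $0\le t\le L$. Telescoping the sum yields $\mathcal LV_h\le-\alpha|\phi(0)|^2$.

*Step 4: nonnegativity.* Let $\ell=L+n_1m$, with $n_1$ to be chosen, and put
$$U=U_0+\sum_{j=L-h}^{\ell-1-h}W(\phi[j-m,j]).$$
Then $V_h$ has the form (8). For $t=L+m,L+2m,\dots,\ell$, test the supremum $U_0$ with the input equal to $\phi(k-h)$ for $0\le k<t$ and to zero afterwards. By (21), the windows ending at times $k\ge t$ cost at most $C|u[t-m,t-1]|^2$ in total. Hence
$$U\ge\alpha\big|\phi[L-h,\ell-1-h]\big|^2-C\big|\phi[t-m-h,t-1-h]\big|^2 .$$
Averaging over the $n_1$ values of $t$ shows that $U\ge0$ once $n_1\ge C/\alpha$.

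In the linear case, the $W_s$ are quadratic forms, and $\mathcal J$ is a quadratic form in $\chi$ and the free input values. A finite partial supremum of a quadratic form is a quadratic form in the remaining variables. So $U_0$ and $U$ are quadratic. ∎

### C. Proof of Theorem 2

*Necessity of Assumption 1.* Suppose the family is uniformly EMSS. Taking $h>k$ in (5) shows that, for deterministic inputs, solutions of (6) satisfy
$$\mathbb E|x(k)|^2\le M\max\{|x(0)|,\|u\|_\infty\}^2. \tag{23}$$
Consider the map $(Y_i)\mapsto(A_i^T\bar Y_iA_i)$, where $\bar Y_i=\sum_jp_{ij}Y_j$. By (23) its spectral radius is at most $1$. Assumption 1 holds if the radius is less than $1$ [4].

If the radius equals $1$, the Perron–Frobenius theorem for cones gives a nonzero fixed point with all $Y_i\succeq0$. Take the stationary chain, $x(0)=0$, and $u(k)=\pm v$ with independent fair signs. Then
$$\mathbb E\big[x(k)^TY_{\eta(k)}x(k)\big]=k\sum_i\pi_i\,v^TB_i^T\bar Y_iB_iv .$$
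By (23), this forces $\bar Y_iB_i=0$ for all $i$. But then $\mathbb E[x(k)^TY_{\eta(k)}x(k)]$ is constant along all solutions of $\Sigma_h$, which contradicts (5).

Part (i) now follows from Theorem 1 and part (ii). To prove (ii), we show that
$$\limsup_h\sigma_h^h\le\Lambda\le\rho(\mathcal T)\le\liminf_h\sigma_h^h. \tag{24}$$

*Step 1: the first two inequalities.* Let $\lambda>\Lambda$. The system $(A_i,\lambda^{-1/2}B_i)$ has rate $\Lambda/\lambda<1$, so it has a quadratic functional (8). Let $\mathcal I=[-h,\ell-h]\cup[-m,0]$ and $\varepsilon=\alpha/(\ell+m+2)$. Add the term $\varepsilon\sum_{t\in\mathcal I}\sum_{j=t}^{-1}|\phi(j)|^2$ to the functional. Then
$$\mathcal LV_h\le-\varepsilon\sum_{t\in\mathcal I}|\phi(t)|^2 .$$
The system matrices enter $\mathcal LV_h$ only through $U$. So this inequality persists, with $\varepsilon/2$, for all matrices in a neighbourhood that is independent of $h$.

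Put $\theta=\lambda^{-1/(2h)}$, which tends to $1$. If $x$ solves $\Sigma_h$, then $\theta^kx(k)$ solves the system with matrices $(\theta A_i,\theta\lambda^{-1/2}B_i)$. By the perturbed inequality, this system is EMSS for large $h$. Thus $\theta^2\sigma_h<1$, that is, $\sigma_h^h<\lambda$.

For the second inequality, put $R_u(t)=\sum_ku(k+t)u(k)^T$. By independence of the stages,
$$\mathbb E\|u^N\|_2^2=\operatorname{tr}(\mathcal T^NR_u)(0)\le n\|\mathcal T^N\|\,\|u\|_2^2 .$$

*Step 2: first moments.* Put
$$\bar\Gamma(j)=\mathbb E\Gamma(0,j),\qquad \bar G(\omega)=\sum_{j\ge1}\bar\Gamma(j)e^{-\mathrm ij\omega},\qquad \Lambda_0=\max_\omega\rho(\bar G(\omega))^2 .$$
We claim that $\liminf_h\sigma_h^h\ge\Lambda_0$.

Let $\mathbf A$ and $\mathbf B$ have blocks $p_{ij}A_i$ and $p_{ij}B_i$ in position $(j,i)$. The matrix $\mathbf A$ propagates the means $\mathbb E[x(k)1_{\eta(k)=i}]$ of (6) with zero input, so $\rho(\mathbf A)<1$. Also,
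$$\bar G(\omega)=(\mathbf 1^T\otimes I)(e^{\mathrm i\omega}I-\mathbf A)^{-1}\mathbf B(\pi\otimes I).$$
Fix $\omega$ and a nonzero eigenvalue $\mu$ of $\bar G(\omega)$. Choose $\omega_h\in(2\pi/h)\mathbb Z$ with $\omega_h\to\omega$. Put $z=e^{\mathrm i\omega_h+s/h}$, so that $z^h=e^s$. Locally uniformly in $s\in\mathbb C$,
$$\det\big(zI-\mathbf A-z^{-h}\mathbf B((P^T)^h\otimes I)\big)\to\det(e^{\mathrm i\omega}I-\mathbf A)\,\det\big(I-e^{-s}\bar G(\omega)\big).$$
By Hurwitz's theorem, the left side has zeros $z=z_h$ with $z_h^h\to\mu$.

Let $(v_i)$ be a corresponding nonzero kernel vector. Define complex histories by $\phi_i(-t)=z^{-t}\sum_l(P^t)_{li}v_l$ for $0\le t\le h$. If $F_i$ is the one-step map on histories in mode $i$, substitution gives $\sum_ip_{ij}F_i\phi_i=z\phi_j$. Start the stationary chain with history $\phi_{\eta(0)}/\pi_{\eta(0)}$. Then $\mathbb E[x_k1_{\eta(k)=j}]=z^k\phi_j$. Hence $\sigma_h\ge|z_h|^2$, and the claim follows.

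*Step 3: the spectrum of $\mathcal T$.* Write $\mathcal T=\mathcal M+\mathcal K$, where $\mathcal M$ is given by (9) with $\bar\Gamma$ in place of $\Gamma$. The operator $\mathcal M$ is a convolution with summable kernel and symbol $X\mapsto\bar G(\omega)X\bar G(\omega)^*$. By Wiener's lemma, for $|\mu|>\Lambda_0$ the inverse $(\mu-\mathcal M)^{-1}$ exists and is again a convolution with summable kernel.

Let $X$ depend on the stationary chain up to time $k$ and on variables independent of the chain. Let $Y$ depend on the chain from time $k+t$ on. For scalar $X$ and $Y$, (1) gives
$$|\mathbb E[XY]-\mathbb EX\,\mathbb EY|\le C\kappa^t\,\mathbb E|X|\,\mathbb E|Y|. \tag{25}$$
For $t\ge0$, the $(j,l)$ term of $(\mathcal KR)(t)$ has norm at most $Ca^{j+l}\|R\|_\infty$. If $j\le t$, (25) improves this bound by a factor $\kappa^{t-j}$. The case $t<0$ is symmetric. Therefore
$$|(\mathcal KR)(t)|\le C\big(a^{|t|/2}+\kappa^{|t|/2}\big)\|R\|_\infty .$$
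So $\mathcal K$ is compact and has its range in $\ell^1$. By the analytic Fredholm theorem, the spectrum of $\mathcal T$ in $\{|\mu|>\Lambda_0\}$ consists of isolated eigenvalues of finite multiplicity. Their eigenvectors $R=(\mu-\mathcal M)^{-1}\mathcal KR$ are summable.

*Step 4: the last inequality in (24).* Suppose that it fails. By Steps 2 and 3, there is a number $\lambda$ that is not an eigenvalue of $\mathcal T$ and satisfies
$$\Lambda_0\le\liminf_h\sigma_h^h<\lambda<\rho(\mathcal T).$$
Restrict $h$ to a subsequence on which $\sigma_h^h<\lambda$, and put $\theta=\lambda^{-1/(2h)}$.

Take the stationary two-sided chain. Let $v$ be independent of it, with $\mathbb Evv^T=I$. Use the history with $\xi(-h)=v$ and all other entries zero. Put $y(k)=\theta^kx(k-h)$ for $k\ge0$, and $y(k)=0$ for $k<0$. Then
$$y(k+h)=1_{k=-h}\,v+\lambda^{-1/2}\sum_{j\ge1}\theta^j\,\Gamma(k,j)\,y(k-j),\qquad k\in\mathbb Z. \tag{26}$$
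Since $\theta^2\sigma_h<1$, the series $R_h(t)=\sum_k\mathbb E[y(k+t)y(k)^T]$ converges. Put $s_h=\operatorname{tr}R_h(0)$, so that $s_h\ge n$ and $|R_h(t)|\le s_h$. Let $\mathbf e(t)=1_{t=0}I$.

The sum in (26) vanishes for $k\le0$. So, for $|t|\le h$,
$$R_h(t)=\mathbf e(t)+\lambda^{-1}\sum_{j,l\ge1}\theta^{j+l}\sum_k\mathbb E\big[\Gamma(k+t,j)\,y(k+t-j)\,y(k-l)^T\,\Gamma(k,l)^T\big].$$
Assumption 1 gives $\langle\Gamma(k,j)y(k-j)\rangle\le Ca^j\langle y(k-j)\rangle$. Hence the sum over $k$ has norm at most $Ca^{j+l}s_h$.

Now fix $t$, $j$ and $l$. The factors $y$ depend on $v$ and on the chain up to time $k+|t|-h$. The factors $\Gamma$ depend on the chain from time $k-|t|-j-l$ on. By (25), the sum over $k$ equals
$$\mathbb E\big[\Gamma(t,j)R_h(t-j+l)\Gamma(0,l)^T\big]+o(s_h).$$
Pass to a further subsequence on which $R_h/s_h\to R$ pointwise and $1/s_h\to\beta\ge0$. Since $\theta\to1$, dominated convergence gives
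$$R=\beta\mathbf e+\lambda^{-1}\mathcal TR,\qquad \operatorname{tr}R(0)=1. \tag{27}$$
Because $\lambda$ is not an eigenvalue, $\beta>0$.

Let $\mathcal P$ be the cone of positive definite matrix sequences, that is, of covariances of stationary complex processes. It contains $R$ and $\mathbf e$, and $\mathcal T$ maps it into itself. Its elements satisfy $\|S\|_\infty\le\operatorname{tr}S(0)$. Iterating (27) shows that $R-\beta\lambda^{-N}\mathcal T^N\mathbf e\in\mathcal P$. Thus
$$\operatorname{tr}(\mathcal T^N\mathbf e)(0)\le\lambda^N/\beta .$$

By Step 3, $\mathcal T$ has a summable eigenvector $S$ whose eigenvalue has modulus $\rho(\mathcal T)$. Write $S=S_1+\mathrm iS_2$ with $S_j(-t)=S_j(t)^*$. The Fourier transforms of $S_1$ and $S_2$ are bounded and Hermitian, so $C\mathbf e\pm S_j\in\mathcal P$ for some $C$. It follows that
$$\|\mathcal T^NS\|_\infty\le2C\operatorname{tr}(\mathcal T^N\mathbf e)(0)\le2C\lambda^N/\beta .$$
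Hence $\rho(\mathcal T)\le\lambda$, a contradiction. ∎

### D. Proof of Theorem 3

We use three known facts.

- **(F1)** For a bounded set of complex matrices, $\hat\rho$ is the supremum of $\rho(M_N\cdots M_1)^{1/N}$ over all finite products [15]. It is unchanged by passing to the convex hull [16].
- **(F2)** A compact set of complex matrices with $\hat\rho\le1$ can be simultaneously block triangularized so that, in a suitable operator norm on each diagonal block, all diagonal blocks have norm at most $1$ [16].
- **(F3)** It is undecidable whether a pair of rational matrices has $\hat\rho\le1$ [17].

For (10), Assumption 1 is equivalent to $\rho(A)<1$. By Theorem 2 this condition is necessary in (ii), and we assume it from now on. Theorem 2 also gives $\lim_h\sigma_h^h=\Lambda$.

*Step 1: a Markov chain of frequencies.* Let $x^N$ be the outputs of the cascade whose stages are
$$x(k+1)=Ax(k)+Bu(k-\tau_{\eta(k)}).$$
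The $N$th stage of the stacked system (4) has mean energy $(\bar\tau+1)\mathbb E\|x^N\|_2^2+\bar\tau\,\mathbb E\|x^{N-1}\|_2^2$. So the two cascades have the same rate $\Lambda$.

By Herglotz's theorem, there are probability measures $K(\omega,\cdot)$ on $\mathbb T$ such that, for the stationary chain,
$$\int e^{\mathrm i\nu t}K(\omega,d\nu)=e^{\mathrm i\omega t}\,\mathbb E\,e^{-\mathrm i\omega(\tau_{\eta(t)}-\tau_{\eta(0)})},\qquad t\in\mathbb Z. \tag{28}$$
They depend weakly continuously on $\omega$. Let $\omega_0,\omega_1,\dots$ be the Markov chain with kernel $K$, and put $\Pi_N=G(\omega_N)\cdots G(\omega_1)$.

Suppose an input independent of $\eta$ has mean autocorrelation $R(t)=\int e^{\mathrm i\omega t}S(d\omega)$. Then $u(k-\tau_{\eta(k)})$ has mean autocorrelation $\mathbb ER(t-\tau_{\eta(t)}+\tau_{\eta(0)})$, whose spectral measure is $\int S(d\omega)K(\omega,\cdot)$. The plant multiplies this measure by $G$ on the left and by $G^*$ on the right. By induction,
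$$\mathbb E\|x^N\|_2^2=\frac1{2\pi}\int_{\mathbb T}\hat u(\omega)^*\,\mathbb E_\omega[\Pi_N^*\Pi_N]\,\hat u(\omega)\,d\omega,$$
where $\hat u$ is the Fourier transform of $u$ and $\mathbb E_\omega$ refers to $\omega_0=\omega$. The matrix in the integrand is continuous, and real and complex inputs have the same gain. Hence the gain is within a factor $n$ of $\sup_\omega\mathbb E_\omega|\Pi_N|^2$. By submultiplicativity, in any operator norm,
$$\Lambda=\lim_N\Big(\sup_\omega\mathbb E_\omega\|\Pi_N\|^2\Big)^{1/N}=\inf_N\Big(\sup_\omega\mathbb E_\omega\|\Pi_N\|^2\Big)^{1/N}. \tag{29}$$
In particular, $\Lambda\le\hat\rho_G^2$.

*Step 2: a jitter that follows a prescribed cycle of frequencies.* Part (i) is now clear if $\hat\rho_G=0$. Otherwise, let $0<\sigma<\hat\rho_G$ and $\varepsilon\in(0,1)$. By (F1) there are $N\ge2$ and $\nu_1,\dots,\nu_N$ such that $M=G(\nu_N)\cdots G(\nu_1)$ satisfies $\rho(M)>\sigma^N$. This inequality survives small changes of the $\nu_j$.

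First move the $\nu_j$ so that $2\pi,\nu_1,\dots,\nu_N$ are rationally independent. By Kronecker's theorem, finitely many of the points $(e^{-\mathrm i\nu_jt})_{j\le N}$, $t\ge0$, form an $\varepsilon/2$-dense subset of the torus in the maximum norm. Next move the $\nu_j$ to distinct points of $\mathbb T_L=(2\pi/L)\mathbb Z/2\pi\mathbb Z$, for some integer $L$, keeping that subset $2\varepsilon/3$-dense.

Extend the indices of the $\nu_j$ periodically, and put $\vartheta_j=\nu_{j+1}-\nu_j\ne0$. For each $l\in\{0,\dots,L-1\}$, choose $t_l\in\{0,\dots,L-1\}$ such that
$$|e^{-\mathrm i\nu_jt_l}-e^{\mathrm i\vartheta_jl}|<\varepsilon\quad\text{for all }j. \tag{30}$$
Set $\tau_l=t_l+lL$. These integers are distinct, and (30) also holds with $\tau_l$ in place of $t_l$. For $\beta\in(0,1)$, take the positive transition probabilities
$$p_{ll'}=\beta\,1_{l'\equiv l+1\ (\mathrm{mod}\ L)}+\frac{1-\beta}{L}.$$

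Expand $e^{-\mathrm i\omega\tau_l}=\sum_{\vartheta\in\mathbb T_L}c_\vartheta(\omega)e^{\mathrm i\vartheta l}$. By (30), $|c_{\vartheta_j}(\nu_j)|>1-\varepsilon$. The expectation in (28) equals
$$|c_0(\omega)|^2+\sum_{\vartheta\ne0}|c_\vartheta(\omega)|^2\beta^{|t|}e^{\mathrm i\vartheta t}.$$
Therefore
$$K(\omega,\cdot)\ge|c_\vartheta(\omega)|^2\,\mathrm{Law}(\omega+\vartheta+Z),\qquad\vartheta\ne0, \tag{31}$$
where the density of $Z\in(-\pi,\pi)$ is the Poisson kernel with parameter $\beta$. The variable $Z$ is symmetric and tends to zero in probability as $\beta\to1$.

Choose $\sigma_1\in(\sigma^N,\rho(M))$ that is not the modulus of an eigenvalue of $M$. Splitting the spectrum of $M$ along $|z|=\sigma_1$ gives a Hermitian matrix $Q$ with $M^*QM-\sigma_1^2Q\succ0$. A dominant eigenvector $v$ of $M$ then satisfies $v^*Qv>0$. Choose $\delta>0$, independent of $\beta$, such that $|s_j|\le\delta$ for all $j$ implies
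$$|c_{\vartheta_j}(\nu_j+s_j)|\ge1-\varepsilon,\qquad M'^*QM'\succeq\sigma_1^2Q,$$
where $M'=G(\nu_N+s_N)\cdots G(\nu_1+s_1)$. Applying the second inequality repeatedly to $v$ shows that every product of $T$ such matrices $M'$ has squared norm at least $c_1\sigma_1^{2T}$, with $c_1>0$.

Let $S_t$ be the random walk on $\mathbb R$ with steps distributed as $Z$. Fix an integer $n_2\ge1$, and choose $\beta$ so that
$$\mathbb P\Big(\max_{t\le n_2}|S_t|\le\delta/2\Big)\ge\tfrac12 .$$
Start the walk anywhere in $[-\delta/2,\delta/2]$. By symmetry, with probability at least $1/4$ it stays in $[-\delta,\delta]$ for $n_2$ steps and ends in $[-\delta/2,\delta/2]$.

Now take $\omega_0=\nu_N$. Using (31), retain only the paths $\omega_t=\nu_t+S_t$ with $|S_t|\le\delta$. This gives
$$\mathbb E_{\nu_N}|\Pi_{NT}|^2\ge c_1\,\sigma^{2NT}(1-\varepsilon)^{2NT}\,4^{-\lceil NT/n_2\rceil}.$$
By (29), $\Lambda\ge\sigma^2(1-\varepsilon)^24^{-1/n_2}$. Since $\sigma$, $\varepsilon$ and $n_2$ are arbitrary, (i) follows.

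*Step 3: proof of (ii).* For a jitter with one mode, $K(\omega,\cdot)$ is the unit mass at $\omega$, so $\Lambda\ge\max_\omega\rho(G(\omega))^2$. Together with (i) and Theorem 1, this proves that (11) is necessary.

Conversely, assume (11) and fix a jitter. By (25), the expectation in (28) equals $|\mathbb Ee^{-\mathrm i\omega\tau_{\eta(0)}}|^2+O(\kappa^{|t|})$. Thus $K(\omega,\cdot)$ is the sum of an atom at $\omega$ and a real analytic density. Its total mass is one, so it charges every interval $(\omega-\delta,\omega+\delta)$. The mass of this interval is lower semicontinuous in $\omega$. For each $\delta>0$, it is therefore bounded below by a positive constant.

Let $G^\circ$ be the block diagonal part of $G$ given by (F2). In the maximum of the block norms, $\|G^\circ(\omega)\|\le1$. The continuous functions $\|G^\circ(\omega)^N\|$ decrease to zero. By Dini's theorem, there is $N$ with $\|G^\circ(\omega)^N\|\le1/4$ for all $\omega$.

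Hence $\|G^\circ(\omega_N)\cdots G^\circ(\omega_1)\|\le1/2$ whenever all $N$ steps of the frequency chain are small enough. The probability of this event is bounded below uniformly in $\omega_0$, and the norm is always at most $1$. So
$$\sup_\omega\mathbb E_\omega\|G^\circ(\omega_N)\cdots G^\circ(\omega_1)\|^2<1 .$$
A constant block diagonal scaling makes $G$ uniformly as close to $G^\circ$ as we wish. The same strict inequality therefore holds for $G$ in some operator norm. By (29), $\Lambda<1$, and Theorem 1 applies.

*Step 4: proof of (iii).* Given rational square matrices $M_1$ and $M_2$, consider the loop (12) with
$$H(\omega)=e^{-4\mathrm i\omega}\begin{bmatrix}0&\varphi_1M_1+\varphi_2M_2\\ \varphi_0I&0\end{bmatrix},\qquad \varphi_0=\sin^2\omega,\qquad \varphi_{1,2}=\tfrac12\cos^2\omega\,(1\pm\cos\omega).$$
Here $d=7$, and the coefficients $H_j$ are rational. So $A$ and $B$ are rational, and $A$ is nilpotent.

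The functions $\varphi_j$ are nonnegative, they sum to one, and each attains the value one. By (F1), $\hat\rho_G$ is therefore the joint spectral radius of
$$\begin{bmatrix}0&0\\I&0\end{bmatrix},\qquad\begin{bmatrix}0&M_1\\0&0\end{bmatrix},\qquad\begin{bmatrix}0&M_2\\0&0\end{bmatrix}.$$
Nonzero products alternate between the first matrix and the other two. Hence $\hat\rho_G^2=\hat\rho(\{M_1,M_2\})$. Moreover,
$$\rho(G(\omega))^2=\varphi_0\,\rho(\varphi_1M_1+\varphi_2M_2)\le\tfrac14\,\hat\rho(\{M_1,M_2\}).$$
Thus (11) holds if and only if $\hat\rho(\{M_1,M_2\})\le1$, which is undecidable by (F3). ∎
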